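\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate]{label=(\roman*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\np}[1]{\|#1\|_{\mathbb P}}

\title{\bfseries Exact Duality Gaps and Sharp Dual Stability\\ for Contingent Claims without Epi-Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

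\noindent\textbf{Abstract.}
We consider the dual of the discrete-time contingent-claim problem obtained by perturbing the scenario probabilities under a quadratic penalty of weight $\theta$. Breytmann, Deride and Hern\'andez showed that its value lies between the wait-and-see value and the primal value, and conjectured that it increases strictly without reaching the latter. We characterize this value for every $\theta$. It reaches the primal value at a finite, explicit threshold if and only if the optimal terminal wealth is unique, so the conjecture fails for almost every distribution. We then prove that the shadow prices are stable uniformly in the asset prices of the critical scenarios, including the regime in which the Rockafellians do not epi-converge. The error is linear in the change of the original probabilities and of order $\eps^{2/3}$ in the mass $\eps$ of the critical scenarios. The exponent $2/3$ is optimal. In the same regime, the perturbed dual problem recovers an optimal strategy of the unperturbed problem. When the optimal terminal wealth is unique, this happens exactly for those $\theta$ at which strong duality holds.

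\section{Introduction}

The writer of a contingent claim must meet random payments out of a traded portfolio. On a finite scenario tree, maximizing the expected wealth that remains is a linear program, and its dual variables can be read as prices \cite{King}. The scenario probabilities are rarely known exactly, so it matters how strategies and prices react to errors in them.

Breytmann, Deride and Hern\'andez \cite{BDH} study this question with a Rockafellian that perturbs the probability vector by $u$ at the cost $\frac\theta2\|u\|^2$. Let $V$ be the primal value, $W$ the wait-and-see value and $D(\theta)$ the dual value. Their duality theorem \cite[Theorem 4.6]{BDH} gives $D(0)=W$ and $W\le D(\theta)\le V$, and hence strong duality when $W=V$. They prove that $D(\theta)\to V$ as $\theta\to\infty$. For $W<V$ they conjecture that $D$ is strictly increasing and never equals $V$, and they ask for a characterization of $D$ \cite[Remark 4.9]{BDH}. On stability, they prove hypo-convergence of the dual functions when the asset prices are fixed \cite[Theorem 4.5]{BDH}. If critical scenarios have vanishing probabilities but sufficiently large prices, they show that epi-convergence fails and that optimal strategies need not converge \cite[Proposition 3.7 and Section 6.1]{BDH}.

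Our first contribution is to replace the bound $W\le D(\theta)\le V$ by an exact description (Theorem~\ref{thm:gap}). The gap is the net value of optimally purchased information. It is affine for small $\theta$, decreases strictly while it is positive, and equals $R^2/(2\theta)$ for large $\theta$, where $R$ is the circumradius of the set of optimal terminal wealths. When $R=0$ we find the exact value of $\theta$ at which it closes.

Our second contribution is that this dual problem stays stable where epi-convergence fails. Theorem~\ref{thm:prices} bounds the change in the shadow prices by a quantity that does not involve the critical prices, and Section~\ref{sec:examples} shows that the exponents are optimal. Theorem~\ref{thm:recovery} extracts from the perturbed dual a strategy that approaches the true optimal set, without knowing which scenarios are critical.

Several earlier works are close to ours. Deride and Royset \cite{DR} derive convergence of dual functions, with rates, from epigraphical convergence of Rockafellians. Royset, Chen and Eckstrand \cite[Proposition 4.1]{RCE} introduced the conditions $\theta^\nu\to\infty$ and $\theta^\nu\|p^\nu-p\|^2\to0$ for a primal relaxation with fixed scenario costs. An exponent $2/3$ also arises in their work, from tuning a growing penalty in a primal error bound. Here it concerns multipliers at a fixed penalty.

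If the sign constraint on the perturbed probabilities is dropped, $D$ becomes a lower compensated convex transform of the optimal value. For such transforms, Zhang, Crooks and Orlando \cite[Theorem 1.4 and Proposition 1.10]{ZCO} describe the limit of large penalties through the smallest ball containing the superdifferential, and prove finite attainment at points of twice differentiability; see also the exact penalty criterion in \cite[Theorem 11.61]{RW}. The role of $R$ is thus due to them. We add exact formulas and thresholds for the constrained problem. Finally, the information cost that we find is an $f$-information in the sense of Bloedel, Denti and Pomatto \cite{BDP}, and condition \eqref{eq:cert} below is a form of their optimality condition, which extends \cite{MM,CDL}. To our knowledge, the stability results of Section~\ref{sec:stab} have no counterpart in these works.

\subsection{Preliminaries}

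We write $\|\cdot\|$ for the Euclidean norm, $\Delta_{m-1}$ for the probability simplex in $\R^m$, $\one$ for a vector of ones, and $\iota_C$ for the function equal to $0$ on $C$ and $\infty$ elsewhere. Inequalities, maxima and positive parts $x_+$ of vectors are componentwise, and $x_J$ is the restriction of $x$ to an index set $J$. The infimum of the empty set is $\infty$. The function $x\mapsto\|x_+\|^2$ is convex with gradient $2x_+$, so
\begin{equation}\label{eq:tangent}
\|(x+d)_+\|^2\ge\|x_+\|^2+2\ip{x_+}{d}.
\end{equation}

We use two classical facts. First, consider a maximum of differentiable convex functions that depend continuously on an index in a compact set. Its subdifferential at a point is the convex hull of the gradients of the active functions \cite[Section D.4]{HL}. Second, a nonempty finite subset of a Euclidean space lies in a unique smallest closed ball, whose center is a convex combination of the points of the set on the boundary of the ball \cite[Lemma 1.2]{ZCO}.

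\section{Market model and investment problem}

We use the model of \cite{BDH}. On a finite scenario tree with times $0,\dots,T+1$, a bond and $k$ risky assets have strictly positive, arbitrage-free prices $S_t$. The claim provides capital $G_0>0$ and cash flows $G_t<0$ for $1\le t\le T$. The set $\X$ of feasible strategies consists of the adapted processes $X=(X_0,\dots,X_T)\ge0$ with
\[
\ip{S_0}{X_0}\le G_0,\qquad \ip{S_t}{X_t-X_{t-1}}\le G_t\quad(1\le t\le T).
\]
Since prices are positive, $\X$ is a polytope. We assume that it is nonempty and denote its set of vertices by $\E$.

There are $m$ terminal nodes, with probabilities $p\in\Delta_{m-1}$. The \emph{original} scenarios form the set $I:=\{j:p_j>0\}$. The remaining ones form the set $\tilde I$ of \emph{critical} scenarios. They are attached to the tree at time $T+1$, and their risky prices, the \emph{critical prices}, are arbitrary positive numbers. With $j^-$ the parent of $j$, put $g_j(X):=-\ip{S_{T+1}(j)}{X_T(j^-)}$. The investment problem is
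\begin{equation}\label{P}
V:=\min_X\varphi(X),\qquad \varphi(X):=\ip{p}{g(X)}+\iota_\X(X).\tag{P}
\end{equation}
Let $w_j:=\min_\X g_j$. The wait-and-see value is $W=W(p):=\ip pw$, and the \emph{loss} of $X\in\X$ is $\ell(X):=\varphi(X)-V$. We set
\[
p_*:=\min_{j\in I}p_j,\qquad \np{d}^2:=\sum_{j\in I}p_jd_j^2,\qquad
\beta:=\max_{X,Y\in\X}\|g_I(X)-g_I(Y)\|.
\]
Let $c$ and $R$ be the center and radius of the smallest ball containing $\{g_I(X):X\in\E,\ \ell(X)=0\}$. Then $\ip{p_I}{c}=V$, and $R=0$ if and only if all optimal strategies have almost surely the same terminal wealth. None of $\X,\ell,\beta,c,R$ depends on the critical prices.

\begin{remark}
The proofs of our three theorems use only that $\X$ is a nonempty polytope and that $g$ is affine. They therefore also cover bounded short positions and additional linear portfolio constraints.
\end{remark}

\section{Rockafellian perturbation and the duality gap}

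For $\theta\ge0$, the Rockafellian called $f_1$ in \cite{BDH} is
\[
f(u,X):=\ip{p+u}{g(X)}+\tfrac\theta2\|u\|^2+\iota_\X(X)+\iota_{\R^m_+}(p+u).
\]
Its dual function is $\psi(y):=\inf_{u,X}\{f(u,X)-\ip yu\}$, and the dual value is $D(\theta)=D(p,\theta):=\sup\psi$. A maximizer of $\psi$ is a \emph{dual solution} for $(p,\theta)$.

\subsection{Dual function}

For $z\in\R^m$, define the \emph{residuals} and their largest norm by
\[
b(z,X):=(z-g(X))_+,\qquad \rho(z):=\max_{X\in\X}\|b(z,X)\|=\max_{X\in\E}\|b(z,X)\|.
\]
The two maxima agree by convexity.

\begin{lemma}[Dual solutions]\label{lem:dual}
Let $\theta>0$ and let $p\in\Delta_{m-1}$ be arbitrary, with support $I$. Write $z=y+\theta p$.
\begin{enumerate}
\item The dual function is
\begin{equation}\label{eq:psi}
\psi(y)=\ip pz-\frac{\rho(z)^2}{2\theta}-\frac\theta2\|p\|^2 .
\end{equation}
\item A vector $y$ is a dual solution if and only if there is a probability vector $\pi$ on $\E$ such that
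\begin{equation}\label{eq:cert}
\sum_{X\in\E}\pi_X\,b(z,X)=\theta p,\qquad \|b(z,X)\|=\rho(z)\ \text{ whenever }\pi_X>0 .
\end{equation}
We call $\pi$ a \emph{certificate}. It can be chosen with at most $m+1$ atoms.
\item Dual solutions exist. Each satisfies $\rho(z)\le\theta$, $z\le w+\theta\one$ and $y_I\ge w_I$, and $\max\{y,w\}$ is again a dual solution with the same residuals.
\item If $y$ is a dual solution and $z'\in\R^m$ satisfies $z'_I\ge w_I$, then
\begin{equation}\label{eq:growth}
\rho(z')^2\ge\rho(z)^2+2\theta\ip{p}{z'-z}+\np{z'-z}^2 .
\end{equation}
In particular, all dual solutions agree on $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $X\in\X$ and $q=p+u\ge0$,
\[
f(u,X)-\ip yu=\ip pz-\tfrac\theta2\|p\|^2+\tfrac\theta2\|q\|^2-\ip{q}{z-g(X)} .
\]
The minimum over $q\ge0$ is attained at $q=b(z,X)/\theta$, which gives \eqref{eq:psi}.

(ii) By \eqref{eq:psi}, $y$ is optimal if and only if $\theta p$ is a subgradient of $\frac12\rho^2$ at $z$. The subdifferential is the convex hull of the vectors $b(z,X)$, $X\in\E$, of norm $\rho(z)$. Carath\'eodory's theorem bounds the number of atoms.

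(iii) Replacing $z$ by $\max\{z,w\}$ changes no residual and does not decrease $\ip pz$. For $z\ge w$ we have $\rho(z)\ge\|z-w\|_\infty$, so \eqref{eq:psi} attains its maximum. At a solution, \eqref{eq:cert} gives
\[
z_j-w_j\le\rho(z)\le\sum_X\pi_X\|b(z,X)\|_1=\theta .
\]
For $j\in I$, some $X$ has $b_j(z,X)\ge\theta p_j>0$, whence $y_j\ge g_j(X)\ge w_j$. Thus passing to $\max\{y,w\}$ only changes coordinates $j\notin I$ with $z_j=y_j<w_j$. There all residuals vanish, before and after the change.

(iv) Let $a,d\in\R$ and $b=a_+\le\theta$. We claim that, if $b=0$ or $d\ge-\theta$, then
\[
(a+d)_+^2\ge b^2+2bd+bd^2/\theta .
\]
This is clear for $b=0$. If $b>0$ and $d\ge-b$, the left side is $b^2+2bd+d^2$. If $b>0$ and $-\theta\le d<-b$, the right side is $b\,[(b+d)+d(1+d/\theta)]\le0$. This proves the claim.

Apply it with $a=z_j-g_j(X)$ and $d=z'_j-z_j$, for $\pi_X>0$. For $j\in I$ we have $d\ge-\theta$ by (iii), and for $j\notin I$ we have $b=0$ by \eqref{eq:cert}. Summing over $j$ and averaging with $\pi$ gives \eqref{eq:growth}. If $y'$ is another solution, \eqref{eq:psi} and \eqref{eq:growth} yield $\psi(y')\le\psi(y)-\np{y'-y}^2/(2\theta)$, so $y'_I=y_I$.
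\end{proof}

We call the common value $y(\theta)\in\R^I$ of $y_I$ the vector of \emph{shadow prices}. Note that
\begin{equation}\label{eq:rhoI}
\rho(z)\ge\rho_I(z_I):=\max_{X\in\E}\|b_I(z,X)\|,\qquad\text{with equality if }z_{\tilde I}\le w_{\tilde I}.
\end{equation}
Hence $D(\theta)$ and $y(\theta)$ are those of the tree without critical scenarios.

\subsection{Strong duality}

A \emph{splitting} of $p$ is a family $q=(q^X)_{X\in\E}$ in $\R^m_+$ with $\sum_Xq^X=p$. It is the joint law of the scenario and a signal that recommends a strategy before trading starts. Put
\[
L(q):=\sum_X\ip{q^X}{g(X)},\qquad s(q):=\sum_X\|q^X\|\in[\,\|p\|,1\,].
\]
Thus $-L(q)$ is the expected wealth of an investor who follows the signal, and $s(q)$ is the expected norm of the posterior distribution. Define
\[
\theta^*:=\inf\{\theta>0:D(\theta)=V\}\in[0,\infty].
\]

\begin{theorem}[Strong duality and the exact gap]\label{thm:gap}
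\leavevmode
\begin{enumerate}
\item For every $\theta\ge0$, with the minimum taken over all splittings of $p$,
\begin{equation}\label{eq:info}
D(\theta)=\min_q\Big\{L(q)+\frac\theta2\big(s(q)^2-\|p\|^2\big)\Big\}.
\end{equation}
\item We have $\theta^*<\infty$ if and only if $R=0$. In that case
\begin{equation}\label{eq:threshold}
\theta^*=\max_{X\in\E}\ \min\big\{\theta\ge0:\ \|(\theta p_I+c-g_I(X))_+\|\le\theta\|p\|\big\}.
\end{equation}
\item Let $\bar\theta$ be the largest of $R/p_*$ and the numbers $(\|g_I(X)-c\|^2-R^2)/(2\ell(X))$, for $X\in\E$ with $\ell(X)>0$. For every positive $\theta\ge\bar\theta$,
\[
V-D(\theta)=\frac{R^2}{2\theta},\qquad y(\theta)=c .
\]
If $R>0$, then $V-D(\theta)\ge R^2/(2\max\{\theta,R/p_*\})$ for every $\theta\ge0$.
\item Let $\gamma$ be the infimum of the positive numbers among $g_j(X)-w_j$, for $j\in I$ and $X\in\E$, and let $s_0:=\min\{s(q):L(q)=W\}$. Then
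\[
D(\theta)=W+\tfrac\theta2\big(s_0^2-\|p\|^2\big)\qquad(0\le\theta\le\gamma).
\]
\item The function $D$ is continuous and concave on $[0,\infty)$ and continuously differentiable on $(0,\infty)$. It is strictly increasing on $[0,\theta^*)$ and equals $V$ for $\theta\ge\theta^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:rhoI} we may assume that $I=\{1,\dots,m\}$.

(i) For $\theta=0$, we have $\psi(y)=\ip py$ if $y\le w$ and $\psi(y)=-\infty$ otherwise, and both sides of \eqref{eq:info} equal $W$. Let $\theta>0$ and $z=y(\theta)+\theta p$. For every splitting,
\begin{equation}\label{eq:chain}
\ip pz-L(q)=\sum_X\ip{q^X}{z-g(X)}\le\sum_X\ip{q^X}{b(z,X)}\le s(q)\rho(z)\le\frac{\rho(z)^2}{2\theta}+\frac\theta2s(q)^2 .
\end{equation}
If $\pi$ is a certificate, then $q^X=\pi_Xb(z,X)/\theta$ is a splitting that gives equality throughout. With \eqref{eq:psi}, this proves \eqref{eq:info}. It also shows that every minimizer gives equality in \eqref{eq:chain}, and so has $s(q)=\rho(z)/\theta$. By \eqref{eq:info}, $D$ is concave, Lipschitz and nondecreasing. Assigning all of $p$ to one optimal vertex gives the value $V$, so $D\le V$.

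(ii) We show that, for $\theta>0$,
\begin{equation}\label{eq:SD}
D(\theta)=V\iff R=0\ \text{ and }\ \rho(c+\theta p)\le\theta\|p\|,
\end{equation}
and that in this case $y(\theta)=c$ and $\rho(c+\theta p)=\theta\|p\|$.

Suppose that $D(\theta)=V$, and let $X^*$ be any optimal vertex. The splitting with $q^{X^*}=p$ is then a minimizer. Equality in \eqref{eq:chain} forces $\rho(z)=\theta\|p\|$ and, by the equality case of the Cauchy--Schwarz inequality, $b(z,X^*)=\theta p$. All coordinates of $p$ are positive, so $y(\theta)=g(X^*)$. Since $X^*$ was arbitrary, $R=0$ and $y(\theta)=c$. Conversely, if $\rho(c+\theta p)\le\theta\|p\|$, then \eqref{eq:psi} gives $\psi(c)\ge\ip pc=V$.

Now let $R=0$ and $X\in\E$. The set of $\theta$ in \eqref{eq:threshold} is closed. It is also stable under increasing $\theta$, because $\|(x+tp)_+\|\le\|x_+\|+t\|p\|$ for $t\ge0$. If $\ell(X)=0$, it contains $0$. Otherwise it contains $\|g(X)-c\|^2/(2\ell(X))$, by the identity
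\begin{equation}\label{eq:expand}
\|\theta p+c-g(X)\|^2=\theta^2\|p\|^2-2\theta\ell(X)+\|g(X)-c\|^2,
\end{equation}
which holds for any value of $R$. Hence \eqref{eq:SD} implies (ii).

(iii) Write $c=\sum_X\pi_Xg(X)$, where $\pi$ is carried by optimal vertices with $\|g(X)-c\|=R$. Let $\theta\ge R/p_*$ be positive and put $z=c+\theta p$. For $\pi_X>0$ we have $z-g(X)\ge0$, so these vectors are residuals. Their average is $\theta p$, and by \eqref{eq:expand} each has squared norm $\theta^2\|p\|^2+R^2$. The splitting $q^X=\pi_X(z-g(X))/\theta$ therefore has
\[
L(q)=V-R^2/\theta,\qquad s(q)^2=\|p\|^2+R^2/\theta^2 .
\]
So $V-D(\theta)\ge R^2/(2\theta)$, and monotonicity of $D$ gives the lower bound for smaller $\theta$. If $\theta\ge\bar\theta$, then by \eqref{eq:expand} no vertex has a longer residual. Thus $\pi$ is a certificate, $y(\theta)=c$, and \eqref{eq:psi} gives $D(\theta)=V-R^2/(2\theta)$.

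(iv) Let $0<\theta\le\gamma$, and take the minimizing splitting constructed in (i). If $q^X_j>0$, then $g_j(X)<z_j\le w_j+\gamma$, so $g_j(X)=w_j$. The minimum in \eqref{eq:info} is therefore attained among the splittings with $L(q)=W$.

(v) For $\theta>0$, all minimizers in \eqref{eq:info} have the same value of $s(q)$. So $-D$ has a unique subgradient at each $\theta>0$, and $D$ is continuously differentiable there. If $D(\theta_1)=D(\theta_2)$ with $\theta_1<\theta_2$, concavity and monotonicity make $D$ constant on $[\theta_1,\infty)$. By (iii) the constant is $V$, so $\theta_1\ge\theta^*$. The last claim follows from continuity and monotonicity.
\end{proof}

\begin{remark}[The conjecture of \cite{BDH}]\label{rem:conj}
Let $W<V$. Then $D(\theta)>W$ for all $\theta>0$, and the gap decreases strictly as long as it is positive. The full conjecture, that $D$ is strictly increasing on $(0,\infty)$ and never reaches $V$, holds if and only if $R>0$. This requires $\ip{p_I}{g_I(X)-g_I(Y)}=0$ for two vertices with $g_I(X)\ne g_I(Y)$. In any fixed market, such distributions lie in finitely many hyperplanes, which meet the simplex in a null set.

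The example of \cite[Section 6.1]{BDH} is itself a counterexample. There the expected gain of the stock in each period, $9.91$, is less than the interest $0.005\,S^1_t$, and holding only the bond is feasible. That strategy is therefore the unique optimum, so $R=0$. On the other hand $W<V$, because the stock beats the bond on an up move.
\end{remark}

\begin{remark}[Value of information]
By \eqref{eq:info}, the gap is the largest gain $V-L(q)$ from a signal, net of the price $\frac\theta2(s(q)^2-\|p\|^2)$. At $\theta=0$ this is the value of perfect information found in \cite{BDH}. For $\theta\le\gamma$ the investor still buys all useful information, an instance of exact regularization of linear programs \cite{MaMe}. For $\theta\ge\theta^*$ it is optimal to buy none.
\end{remark}

Whether $W=V$, and whether $R=0$, can be decided with $O(m)$ linear programs. Formula \eqref{eq:threshold}, however, ranges over all vertices. The next result, proved in Appendix~\ref{app}, shows that it has no polynomial-time substitute unless $\mathrm P=\mathrm{NP}$.

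\begin{proposition}\label{prop:hard}
Given a market, a claim, a distribution and $\theta>0$, all rational, it is coNP-hard to decide whether $D(\theta)=V$. This holds even when $T=1$ and $R=0$.
\end{proposition}

\section{Dual stability and shadow prices}\label{sec:stab}

We now replace $p$ by any $p'\in\Delta_{m-1}$. The sets $I,\tilde I$, the loss $\ell$ and the shadow prices $y(\theta)$ still refer to $p$. The perturbation is measured by
\[
\eps:=\sum_{j\in\tilde I}p'_j,\qquad \chi:=\Big(\sum_{j\in I}\frac{(p'_j-p_j)^2}{p_j}\Big)^{1/2}.
\]
Note that $\np{p'-p}\le\|p'_I-p_I\|\le\chi$. A dual solution $y'$ is \emph{normalized} if $y'\ge w$. By Lemma~\ref{lem:dual}(iii), this is automatic on the support of $p'$ and can always be arranged elsewhere.

Hypo-convergence is not available in our setting. Suppose that the critical prices grow, so that $w^\nu_j\to-\infty$ for some $j\in\tilde I$, and that $\theta>0$ is fixed. Since $\rho(z)\ge z_j-w_j$, formula \eqref{eq:psi} shows that the dual functions tend to $-\infty$ uniformly on bounded sets. We therefore compare the maximizers directly.

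\subsection{Convergence of shadow prices}

\begin{theorem}[Stability of shadow prices]\label{thm:prices}
Let $\theta>0$ and $p'\in\Delta_{m-1}$. The following hold for all critical prices.
\begin{enumerate}
\item Let $y'$ be a normalized dual solution for $(p',\theta)$ and put $B:=\min\{2\theta,\beta+\theta\chi\}$. Then
\begin{align}
\np{y'_I-y(\theta)}&\le3\theta\chi+\theta\sqrt{2\eps},\label{eq:half}\\
\np{y'_I-y(\theta)}&\le3\theta\chi+2\theta\eps+2B^{1/3}p_*^{-1/6}(\theta\eps)^{2/3}.\label{eq:twothirds}
\end{align}
\item $\big|[D(p',\theta)-W(p')]-[D(p,\theta)-W(p)]\big|\le\theta\|p'-p\|_1$.
\item $\np{y(\theta')-y(\theta)}\le2|\theta'-\theta|$ for every $\theta'>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The critical coordinates of an unperturbed dual solution are not unique. We choose them by lowering those of the perturbed solution as little as possible.

Let $z'=y'+\theta p'$ and $r'=\rho(z')$, so that $w\le z'\le w+\theta\one$. Let $z_I=y(\theta)+\theta p_I$ and $r=\rho_I(z_I)$. For $t\ge0$, put
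\[
z(t):=(z_I,\ z'_{\tilde I}-t\one).
\]
The function $t\mapsto\rho(z(t))$ is continuous. By \eqref{eq:rhoI} it is at least $r$, and it equals $r$ at $t=\theta$. Let $\eta\in[0,\theta]$ be the smallest $t$ at which it equals $r$, and put $z=z(\eta)$. Then $z-\theta p$ is a dual solution for $(p,\theta)$. Write $d=z'-z$ and $x=\np d$, and note that $d_{\tilde I}=\eta\one$.

We use \eqref{eq:growth} at $z$, and the fact that $\theta p'$ is a subgradient of $\frac12\rho^2$ at $z'$. They give
\begin{equation}\label{eq:sandwich}
2\theta\ip{p_I}{d_I}+x^2\le r'^2-r^2\le2\theta\ip{p'_I}{d_I}+2\theta\eps\eta .
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:x}
x^2\le2\theta\chi x+2\theta\eps\eta .
\end{equation}
As $\eta\le\theta$, we get $x\le2\theta\chi+\theta\sqrt{2\eps}$. Since $\np{y'_I-y(\theta)}\le x+\theta\chi$, this proves \eqref{eq:half}.

For \eqref{eq:twothirds} we bound $\eta$ in terms of $x$. First, for every $X\in\E$,
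\begin{equation}\label{eq:B}
\|\theta p'_I-b_I(z,X)\|\le B .
\end{equation}
Indeed, both vectors have norm at most $\theta$. Moreover, $\theta p_I$ is an average of the vectors $b_I(z,Y)$, $Y\in\E$, each of which is within $\beta$ of $b_I(z,X)$, and $\|\theta p'_I-\theta p_I\|\le\theta\chi$.

Suppose that $\eta>0$, and let $0\le t<\eta$. Some $X\in\E$ has $\|b(z(t),X)\|>r$. The part of this residual on $I$ has norm at most $r$, so one of its critical coordinates is a number $a>0$. The same coordinate of $b(z',X)$ equals $a+t$, and no other critical coordinate is smaller in $b(z',X)$ than in $b(z(t),X)$. Hence
\[
\|b_{\tilde I}(z',X)\|^2\ge\|b_{\tilde I}(z(t),X)\|^2+t^2 .
\]
On $I$, inequality \eqref{eq:tangent} gives $\|b_I(z',X)\|^2\ge\|b_I(z,X)\|^2+2\ip{b_I(z,X)}{d_I}$. Adding the two inequalities,
\[
r'^2\ge r^2+t^2+2\ip{b_I(z,X)}{d_I}.
\]
With \eqref{eq:sandwich}, \eqref{eq:B} and $\|d_I\|\le x/\sqrt{p_*}$, this yields
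\[
t^2\le2\ip{\theta p'_I-b_I(z,X)}{d_I}+2\theta\eps\eta\le 2Bx\,p_*^{-1/2}+2\theta\eps\eta .
\]
Letting $t\uparrow\eta$, we obtain $\eta\le2\theta\eps+(2Bx)^{1/2}p_*^{-1/4}$. This also holds if $\eta=0$.

Put $\Lambda=2B^{1/3}p_*^{-1/6}(\theta\eps)^{2/3}$. Substituting the bound on $\eta$ into \eqref{eq:x} gives
\[
x^2\le2\theta\chi x+(2\theta\eps)^2+\Lambda^{3/2}x^{1/2}.
\]
If $x>\max\{2\theta\eps,\Lambda\}$, the right side is at most $x(2\theta\chi+2\theta\eps+\Lambda)$. So in every case $x\le2\theta\chi+2\theta\eps+\Lambda$, and \eqref{eq:twothirds} follows.

(ii) By Lemma~\ref{lem:dual}(i) and (iii),
\[
D(p,\theta)-W(p)=\max_{\zeta\in[0,\theta]^m}\Big\{\ip p\zeta-\frac{\rho(w+\zeta)^2}{2\theta}\Big\}-\frac\theta2\|p\|^2,
\]
and likewise for $p'$. The coordinates of $p'-p$ sum to zero, so $|\ip{p'-p}{\zeta}|\le\frac\theta2\|p'-p\|_1$ for $\zeta\in[0,\theta]^m$. This bounds the change of the maximum. With $\zeta=\frac\theta2(p+p')$, it also bounds the change of the last term.

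(iii) Let $d=y(\theta')-y(\theta)+(\theta'-\theta)p_I$. Adding \eqref{eq:growth} for $\theta$ and for $\theta'$ gives
\[
\np d^2\le(\theta'-\theta)\ip{p_I}{d}\le|\theta'-\theta|\,\np d .
\]
Since $\np p\le1$, the claim follows.
\end{proof}

Because $B\le2\theta$, the theorem gives bounds that involve neither the prices, nor the claim, nor the horizon. Set $y(0):=w_I$ and $y(\infty):=c$.

\begin{corollary}\label{cor:conv}
Let $p^\nu\to p$, and let the critical prices depend on $\nu$ in any way. Let $\theta^\nu>0$ satisfy $\theta^\nu\to\theta\in[0,\infty]$ and $\theta^\nu\|p^\nu-p\|\to0$. Then any normalized dual solutions $y^\nu$ for $(p^\nu,\theta^\nu)$ satisfy $y^\nu_I\to y(\theta)$. Moreover, $D(p^\nu,\theta^\nu)-D(p,\theta^\nu)\to0$ if and only if $\sum_{j\in\tilde I}p^\nu_jw^\nu_j\to0$.
\end{corollary}

\begin{proof}
By \eqref{eq:twothirds} with $B\le\beta+\theta\chi$, we have $y^\nu_I-y(\theta^\nu)\to0$. The convergence $y(\theta^\nu)\to y(\theta)$ follows from Lemma~\ref{lem:dual}(iii) if $\theta=0$, from Theorem~\ref{thm:gap}(iii) if $\theta=\infty$, and from Theorem~\ref{thm:prices}(iii) otherwise. The last statement follows from Theorem~\ref{thm:prices}(ii).
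\end{proof}

\subsection{Recovery of optimal strategies}

Let $\pi'$ be a certificate for $(p',\theta)$, and define the \emph{recovered strategy}
\[
\bar X:=\sum_{X\in\E}\pi'_XX\in\X .
\]
Averaging minimizers of the Lagrangian in this way is a standard device; see, for example, \cite{LR}. The strategy $\bar X$ is built from the perturbed problem alone, with no knowledge of $p$ or $I$. Let $\delta:=\inf\{\ell(X):X\in\E,\ \ell(X)>0\}>0$.

\begin{theorem}[Recovery of optimal strategies]\label{thm:recovery}
Let $\theta>0$ and $\tau:=\beta^2/\theta+\beta\|p'_I-p_I\|$. The following hold for all critical prices and all choices of certificates.
\begin{enumerate}
\item $\ell(\bar X)\le\tau+\eps\sqrt{\theta\beta/2}$.
\item If $\tau\le\delta/2$, then $\pi'$ gives mass at most $\eps\sqrt{\theta/\delta}$ to the vertices that do not solve \eqref{P}, and
\[
\operatorname{dist}(\bar X,\argmin\varphi)\le\operatorname{diam}(\X)\,\eps\sqrt{\theta/\delta}.
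\]
\item Suppose that $R=0$, and fix $\theta$. Let $\bar X^\nu$ be recovered strategies for $p^\nu\to p$, with critical prices depending on $\nu$ in any way. If $\theta\ge\theta^*$, then $\ell(\bar X^\nu)\to0$. If $\theta<\theta^*$, then $\liminf_\nu\ell(\bar X^\nu)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $z'$ be the vector for which $\pi'$ satisfies \eqref{eq:cert}, let $X^*$ solve \eqref{P}, and let $\pi'_X>0$. The residual of $X$ has maximal norm, so by \eqref{eq:tangent},
\[
\|b(z',X)\|^2\ge\|b_I(z',X^*)\|^2\ge\|b_I(z',X)\|^2+2\ip{b_I(z',X)}{g_I(X)-g_I(X^*)}.
\]
Since $\theta p'_I$ is an average of the vectors $b_I(z',Y)$, we have $\|b_I(z',X)-\theta p_I\|\le\beta+\theta\|p'_I-p_I\|$. Therefore
\[
\|b_{\tilde I}(z',X)\|^2\ge2\theta(\ell(X)-\tau).
\]
On the other hand, \eqref{eq:cert} gives
\begin{equation}\label{eq:budget}
\sum_X\pi'_X\|b_{\tilde I}(z',X)\|\le\sum_X\pi'_X\|b_{\tilde I}(z',X)\|_1=\theta\eps .
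\end{equation}
Combining the two,
\begin{equation}\label{eq:sqrt}
\sum_X\pi'_X\sqrt{(\ell(X)-\tau)_+}\le\eps\sqrt{\theta/2}.
\end{equation}

(i) On $\X$ the loss is affine and at most $\beta$. Average the inequality $\ell\le\tau+\sqrt\beta\sqrt{(\ell-\tau)_+}$ and use \eqref{eq:sqrt}.

(ii) Every nonoptimal vertex has $\ell(X)-\tau\ge\delta/2$, so \eqref{eq:sqrt} bounds their total mass. Replacing each of them by $X^*$ in the definition of $\bar X$ gives an optimal strategy within the stated distance.

(iii) Let $\pi^\nu$ be the certificates and $z^\nu$ the associated vectors. By Lemma~\ref{lem:dual}(iii) we may assume that they come from normalized solutions. Then $z^\nu_I\to z_I:=y(\theta)+\theta p_I$ by Corollary~\ref{cor:conv}. Take any subsequence along which $\pi^\nu$ converges, say to $\pi$. Along it, $\ell(\bar X^\nu)\to\sum_X\pi_X\ell(X)$. It suffices to show that this sum vanishes if and only if $\theta\ge\theta^*$.

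In the limit, $\sum_X\pi_Xb_I(z,X)=\theta p_I$. If $\pi_X>0$, then $b_{\tilde I}(z^\nu,X)\to0$ by \eqref{eq:budget}, so for every $Y\in\E$,
\[
\|b_I(z,X)\|=\lim\|b(z^\nu,X)\|\ge\lim\|b_I(z^\nu,Y)\|=\|b_I(z,Y)\| .
\]
Thus $\pi$ is a certificate for the tree without critical scenarios.

If $\theta\ge\theta^*$, the proof of Theorem~\ref{thm:gap}(ii) gives $y(\theta)=c$ and $\rho_I(z_I)=\theta\|p\|$. Then $\theta p_I$ is an average of residuals of norm $\theta\|p\|$, so each of them equals $\theta p_I$. Hence $g_I(X)=c$ and $\ell(X)=0$ whenever $\pi_X>0$.

Conversely, suppose that $\pi$ is carried by optimal vertices. These all have $g_I=c$, so their common residual is $\theta p_I$. Hence $z_I=c+\theta p_I$ and $\rho_I(z_I)=\theta\|p\|$, and \eqref{eq:SD} gives $D(\theta)=V$.
\end{proof}

\begin{remark}
By (i), the loss vanishes whenever $p^\nu\to p$, $\theta^\nu\to\infty$ and $\theta^\nu(\eps^\nu)^2\to0$. By (ii), any fixed $\theta>2\beta^2/\delta$ gives an error $O(\eps^\nu)$, whether or not $R=0$. For such $\theta$, the heaviest atom of a certificate with at most $m+1$ atoms solves \eqref{P} exactly as soon as $p'$ lies in a neighborhood of $p$. That neighborhood does not depend on the critical prices. In the unstable example of \cite[Section 6.1]{BDH}, part (iii) and Remark~\ref{rem:conj} show that the recovered strategies converge to the true optimum if and only if $\theta\ge\theta^*$.
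\end{remark}

\section{Examples}\label{sec:examples}

In both examples $T=1$, all prices equal $1$ at times $0$ and $1$, $G_0=M+1$ and $G_1=-1$. The tree branches only in the last period. The \emph{payoff} of an asset is the terminal wealth $A\in\R^m$ obtained by investing the whole amount $M$ in it at time $1$. Each payoff is attained by a vertex of $\X$, and $-g(\X)$ is the convex hull of the payoffs and $0$. Hence $\rho(z)=\max_A\|(z+A)_+\|$, and we may describe certificates by weights on the assets.

\subsection{A market with two assets}

Let $I=\{1,2\}$, $\tilde I=\{3\}$ and $M=4$. The bond has payoff $(4,4,4)$ and the stock has payoff $(5,2,4\kappa)$. The martingale measure $(2/3,1/3)$ excludes arbitrage. Put $h=(1,-2)$. Let $p_I$ be $(1/2,1/2)$ or $(2/3,1/3)$, so that the loss $\sigma:=-\ip{p_I}{h}$ of the stock is $1/2$ or $0$.

Let $p'=((1-\eps)p_I,\eps)$ with $\theta p'_2\ge2$, and suppose that $t\in(0,1)$ solves
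\begin{equation}\label{eq:cubic}
t^2\big(10t-5+2\sigma\theta(1-\eps)\big)=\theta^2\eps^2 .
\end{equation}
Take $\kappa\ge1+\theta\eps/(4t)$ and $z'=(\theta p'_I-4\one-th,\ \theta\eps/t-4\kappa)$. The residuals of the bond and the stock are
\[
(\theta p'_I-th,\ 0)\qquad\text{and}\qquad(\theta p'_I+(1-t)h,\ \theta\eps/t).
\]
They have equal norms by \eqref{eq:cubic}, and their average with weights $(1-t,t)$ is $\theta p'$. By Lemma~\ref{lem:dual}(ii),
\[
y'_I=-4\one-th,\qquad \ell(\bar X)=\sigma t .
\]
In each case below, the intermediate value theorem gives a root $t\in(0,1)$ for small $\eps$.

\emph{The exponent $2/3$ is optimal.} For $\sigma=1/2$, we have $c=-4\one$, and \eqref{eq:threshold} gives $\theta^*=5$. At $\theta=5$, equation \eqref{eq:cubic} reads $t^2(10t-5\eps)=25\eps^2$. Thus $\np{y'_I-y(5)}\ge t\ge\eps^{2/3}$, whereas $\chi=\eps$. Here $\kappa=2$ suffices for small $\eps$, so the exponent cannot be improved even for fixed prices.

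\emph{The condition $\theta\eps^2\to0$ cannot be relaxed to boundedness.} Let $\sigma=1/2$ and $\theta\to\infty$, with $\theta\eps^2=a\in(0,1)$. Then $t\to\sqrt a$, so $\ell(\bar X)\to\sqrt a/2>0$.

\emph{The same holds for the condition $\theta\|p'-p\|\to0$ in Corollary~\ref{cor:conv}.} Let $\sigma=0$, so that $c=-4\one-h/2$. Let $\theta\to\infty$ with $\theta\eps=a\in(0,1)$. Then $t$ is a constant larger than $1/2$, so $y'_I$ does not tend to $c$.

\subsection{A market with many rare scenarios}

\begin{proposition}\label{prop:sharp}
For every integer $N\ge1$, $t\in(0,1]$ and $\lambda\in(0,1/(2N)]$, there are an arbitrage-free market, a number $\theta\in[3,7]$ and distributions $p,p'$ such that
\[
p_*=\frac{5\lambda}{2\theta},\qquad \eps=\sqrt{8/5}\,Np_*t^{3/2},\qquad \chi\le2\eps,\qquad \np{y'_I-y(\theta)}\ge2t\sqrt{Np_*}.
\]
\end{proposition}

\begin{proof}
The scenarios are one original scenario $0$ and $N$ blocks, each consisting of two original scenarios and one critical scenario. The bond pays $M=1+20/(N+1)\le11$. Asset $O$ pays $21$ in scenario $0$. On block $i$, asset $U_i$ pays $(21,21,1)$ and asset $U'_i$ pays $(22,19,21)$. All other entries of the risky payoffs are $1$. A martingale measure gives mass $1/(N+1)$ to scenario $0$ and $(2/3,1/3,0)/(N+1)$ to each block.

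We write $(a;v)$ for the vector equal to $a$ in scenario $0$ and to $v\in\R^3$ on every block. Let $\zeta=\sqrt{10t}$ and $r'=(25/2+5t+5t^2)^{1/2}$. Define $\theta$, $p'$ and $z'$ by
\[
\theta p'=\big((1-N\lambda)r';\ \lambda(\tfrac52,\tfrac52,t\zeta)\big),\qquad
z'=-21\one+\big(r';\ (\tfrac52-t,\tfrac52+2t,\zeta)\big).
\]
Then $\theta=(1-N\lambda)r'+N\lambda(5+t\zeta)\in[3,7]$. The residual of the bond at $z'$ is zero, and that of $O$ is $(r';0)$. The residuals of $U_i$ and $U'_i$ vanish outside block $i$, where they equal $(\frac52-t,\frac52+2t,0)$ and $(\frac72-t,\frac12+2t,\zeta)$. Both have norm $r'$. The weights $1-N\lambda$ on $O$, $(1-t)\lambda$ on each $U_i$ and $t\lambda$ on each $U'_i$ form a certificate.

Obtain $p$ from $p'$ by moving all critical mass to scenario $0$. Then $p_0\ge5/(2\sqrt2\,\theta)\ge1/4$, which gives the stated values of $p_*$ and $\eps$ and the bound on $\chi$. Put
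\[
r=\theta p_0+5N\lambda/\sqrt2\in[5/\sqrt2,\theta],\qquad z=-21\one+\big(r;\ (r/\sqrt2,r/\sqrt2,0)\big).
\]
At $z$, the residuals of $O$ and $U_i$ have norm $r$, that of the bond is zero, and that of $U'_i$ has squared norm $r^2-\sqrt2\,r+5\le r^2$. The weights $\theta p_0/r$ on $O$ and $5\lambda/(\sqrt2\,r)$ on each $U_i$ form a certificate for $(p,\theta)$.

On the two original scenarios of each block, $y'_I-y(\theta)$ equals $z'-z$, and its two coordinates differ by $3t$. Hence $\np{y'_I-y(\theta)}^2\ge\frac92Np_*t^2$.
\end{proof}

For $N=1$ the error is at least $p_*^{-1/6}\eps^{2/3}$, and for $t=1$ it is at least $\sqrt\eps$. So neither the power of $p_*$ in \eqref{eq:twothirds} nor the square root in \eqref{eq:half} can be improved. Rescaling the claim transfers the examples to any $\theta>0$.

\section{Conclusions and further research}

When the optimal terminal wealth is unique, one number $\theta^*$ marks both the closing of the duality gap and the point from which the dual problem recovers optimal strategies. Otherwise the gap never closes and is eventually $R^2/(2\theta)$, but recovery still holds for large $\theta$. In both cases the shadow prices of the original scenarios are stable, however large the critical prices are.

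Proposition~\ref{prop:hard} shows that the dual problem is hard to solve in general. It would be useful to identify classes of trees on which it is tractable, and to extend Theorem~\ref{thm:recovery} to approximate certificates. Since \eqref{eq:half} does not depend on the number of scenarios, one may also ask for a version with infinitely many.

\appendix
\section{Proof of Proposition~\ref{prop:hard}}\label{app}

Take a graph with vertices $1,\dots,k-1$ and edge set $F$, and an integer $1\le\alpha<k$. Deciding whether it has an independent set of size greater than $\alpha$ is NP-complete \cite{Karp}.

With $e_i$ the unit vectors of $\R^k$, let $\mathcal V$ consist of $e_i$ for $i\le k$, of $e_i+e_k$ for $i<k$, and of one vector $e_i-e_{i'}$ for each $\{i,i'\}\in F$. There are $m=2|\mathcal V|$ scenarios $(v,\pm)$, $v\in\mathcal V$, revealed at time $T=1$. All prices are $1$ at time $0$, and the bond stays at $1$. In scenario $(v,\pm)$, the risky prices at times $1$ and $2$ are $\one\pm v/2$. The uniform distribution is a martingale measure, so there is no arbitrage.

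Put $\omega_j=1/2$ in the scenarios $(e_i,\pm)$ and $\omega_j=1$ in the others. Let $G_0=k+1$ and $G_1(j)=\omega_j-G_0<0$. Define $(Hx)_{(v,\pm)}:=\pm\ip vx/2$. A feasible strategy with initial risky holdings $x\ge0$ has terminal wealth between $0$ and $\omega+Hx$, and the scenarios $(e_i,-)$ force $x\in[0,1]^k$. Conversely, for every $x\in[0,1]^k$ the vector $\omega+Hx$ is nonnegative and is a feasible terminal wealth.

Let $n_i$ be the number of $v\in\mathcal V$ with $v_i\ne0$. Put $a_i=n_i/2$ for $i<k$ and $a_k=n_k/2+\alpha$, so that $0<a_i\le m$. Let
\[
\theta=m^2,\qquad p_{(e_i,\pm)}=\frac1m\mp\frac{a_i}{2\theta},\qquad p_j=\frac1m\ \text{ otherwise}.
\]
Then $2\theta\ip{p}{Hx}=-\ip ax$. So $\omega$ is the only optimal terminal wealth, $R=0$ and $c=-\omega$. Also $\theta p_j\ge m/2\ge|(Hx)_j|$ on $[0,1]^k$. By \eqref{eq:SD}, and because residuals are nondecreasing in terminal wealth, $D(\theta)=V$ if and only if
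\[
Q(x):=\|\theta p+Hx\|^2-\theta^2\|p\|^2=\tfrac12\sum_{v\in\mathcal V}\ip vx^2-\ip ax\le0\qquad\text{for all }x\in[0,1]^k .
\]
As $Q$ is convex, it suffices to test $x\in\{0,1\}^k$, where
\[
Q(x)=x_k\Big(\sum_{i<k}x_i-\alpha\Big)-\sum_{\{i,i'\}\in F}x_ix_{i'} .
\]
This is positive for some $x$ if and only if some vertex set $J$ spans fewer than $|J|-\alpha$ edges. Deleting an endpoint of each of these edges leaves an independent set of size greater than $\alpha$. Conversely, any such independent set serves as $J$. Hence $D(\theta)=V$ if and only if there is no independent set of size greater than $\alpha$. The construction takes polynomial time. \qed

\end{document}
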